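\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\tr}{{\rm tr}}
\newcommand{\br}{{\rm br}}
\DeclareMathOperator{\spn}{span}

\title{Approximation Rates of Deterministic Operator Networks:\\
A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem of Lee and Lee for deterministic operator networks (DetONets), for the full range of smoothness indices and output norms. The original proof rests on the Sobolev rates of Liu, Mao, and Xu for fixed $\mathrm{ReLU}^k$ features, which come from harmonic analysis on the sphere. We prove these rates directly. Testing the error of best approximation against a neuron gives a function of the neuron's parameters that vanishes at every prescribed parameter. One Fourier identity bounds this function from above and below, a Poincar\'e-type inequality turns its zeros into the rate in $H^k$, and H\"older's inequality gives all other cases. Beyond basic Fourier analysis, only the Sobolev extension and embedding theorems are quoted.
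\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic operator network (DetONet), introduced by Lee and Lee~\cite{lee}, approximates an operator by linear combinations of products of $N$ trunk neurons and $M$ branch neurons whose parameters are prescribed on spheres. The main approximation theorem \cite[Theorem~3.3]{lee} bounds its error by an encoding term and explicit negative powers of $N$ and $M$. The difficulty of that theorem lies in a scalar estimate, which is imported as \cite[(3.1)]{lee}: $\mathrm{ReLU}^k$ neurons with $\delta$-dense parameters approximate an $H^r$ function in $H^t$ to order $\delta^{r-t}$, up to the critical smoothness $r=k+\frac{d+1}2$.

This estimate is due to Liu, Mao, and Xu~\cite[Theorem~2.2]{lmx}, and it enters~\cite{lee} in the simultaneous form of Kim, Jo, and Lee~\cite{kjl}. Its proof \cite[Sections~3--5]{lmx} expands the activation in Legendre polynomials, builds an approximant on the sphere from spherical harmonics and positive quadrature at scattered points, and transfers the result to a Euclidean domain. The upper bounds in the later study~\cite{ylmx} are adapted from the same source. Other approaches do not treat an arbitrary prescribed parameter set. Petrushev~\cite{petrushev} uses products of quadrature directions and biases. Among the arguments based on the Radon transform, Mao, Siegel, and Xu~\cite{msx} let the neurons depend on the target, and He and Tian~\cite{ht} add random neurons and obtain a bound in probability for each target.

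We prove the theorem of Lee and Lee, including the scalar estimate, without constructing an approximant. We study instead a functional $\mu$ that vanishes on the prescribed neurons. The simplification has three parts:
\begin{itemize}
\item \emph{Zeros in place of quadrature.} The value of $\mu$ on a neuron, as a function $\Phi$ of the parameters, has $O(\delta)$-dense zeros. Nothing else about the parameter set is used.
\item \emph{One Fourier identity in place of spherical harmonics.} Once a weight is normalized to one, $\Phi$ is a function on $\R^d$ whose Fourier transform in the bias is explicit. No integral representation of the target and no lifting of the domain are needed.
\item \emph{One pair of norms.} We work only with $t=k$ and $r=k+\frac{d+1}2$. Every other pair, integer or fractional, follows from H\"older's inequality.
\end{itemize}

The ingredients are classical, and our contribution is their combination into a proof of these rates. Cybenko~\cite{cybenko} proved density of shallow networks by taking the Fourier transform of an annihilating measure. The closest precedent for our argument is in tomography: Natterer~\cite{natterer80,natterer86} bounded a function whose Radon transform vanishes on a fine set of lines by combining Sobolev estimates for the transform with an inequality for scattered zeros. For such inequalities, see~\cite{duchon,nww}. Our coordinates are the linogram coordinates of Edholm and Herman~\cite{eh}, and the Fourier support property that we use is the bow tie of Rattey and Lindgren~\cite{rl}. The reduction to the highest norm is a dual form of a principle of Bramble and Scott~\cite{bs}. Everything that we need from these ideas is proved below.

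Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:analysis} contains the whole proof.

In what follows, $\Omega\subset\R^d$ and $\Xi\subset\R^q$ are bounded Lipschitz domains with $d,q\ge1$, and Lebesgue measure on $\Xi$ is scaled to total mass one. For an integer $k\ge0$, we set $\sigma_k(a)=a^k$ for $a>0$, $\sigma_k(a)=0$ for $a\le0$, and
\[
r_{\max}(d,k):=k+\frac{d+1}2 .
\]
We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\mathcal F$ is the Fourier transform with kernel $e^{-i\xi\cdot x}$. Cubes are closed and parallel to the axes. Constants hidden in $\lesssim$ and $\simeq$ depend only on the domains, dimensions, activation degrees, and Sobolev indices.

\section{Deterministic operator networks and Sobolev norms}\label{sec:setting}

This section recalls the network of~\cite{lee} and then states the two textbook results on which the proof relies.

\subsection{The network and its errors}\label{sec:detonet}
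The \emph{mesh norm} of a set $\{\theta_j\}_{j=1}^n$ in the unit sphere $\Sph^d\subset\R^{d+1}$ is
\[
\delta:=\max_{\theta\in\Sph^d}\ \min_{1\le j\le n}|\theta-\theta_j|.
\]
Quasi-uniform sets satisfy $\delta\le c\,n^{-1/d}$ with $c$ independent of $n$, which is the only property of them that we need. Given quasi-uniform sets $\{\theta_j^\tr\}_{j=1}^N\subset\Sph^d$ and $\{\theta_l^\br\}_{l=1}^M\subset\Sph^q$, put
\[
T_j(x):=\sigma_{k_\tr}\big(\theta_j^\tr\cdot(x,1)\big),\qquad
B_l(z):=\sigma_{k_\br}\big(\theta_l^\br\cdot(z,1)\big),\qquad x\in\Omega,\ z\in\Xi.
\]
These span the trunk space $\mathcal S_N$ and the branch space $\mathcal B_M$, respectively. A DetONet is an element of $\mathcal B_M\otimes\mathcal S_N$, that is,
\[
F_{M,N}[W](z,x):=\sum_{j=1}^N\sum_{l=1}^M W_{jl}\,T_j(x)B_l(z),\qquad W\in\R^{N\times M}.
\]

Fix a real number $t\in[0,k_\tr]$. Consider an operator $\mathcal G:\mathcal U\to H^t(\Omega)$ on a set $\mathcal U$ of inputs, an encoder $E:\mathcal U\to\Xi$, and a target $g:\Xi\to H^t(\Omega)$ in $L^2(\Xi;H^t(\Omega))$. In~\cite{lee}, $g$ is $\mathcal G$ composed with a reconstruction map, but its form plays no role here. The readout $W^\ast$ is chosen so that $F_{M,N}[W^\ast]$ is the orthogonal projection of $g$ onto $\mathcal B_M\otimes\mathcal S_N$ in $L^2(\Xi;H^t(\Omega))$. The modeling error and the worst error at a code $z$ are
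\begin{align*}
\varepsilon_E&:=\sup_{u\in\mathcal U}\|\mathcal G(u)-g(E(u))\|_{H^t(\Omega)},\\
e(z)&:=\sup_{u\in\mathcal U,\ E(u)=z}\|\mathcal G(u)-F_{M,N}[W^\ast](z,\cdot)\|_{H^t(\Omega)},
\end{align*}
where an empty supremum is zero. By the triangle inequality, $e(z)\le\varepsilon_E+\|g(z)-F_{M,N}[W^\ast](z,\cdot)\|_{H^t(\Omega)}$. Since $\Xi$ has mass one,
\begin{equation}\label{eq:split}
\|e\|_{L^2(\Xi)}\le\varepsilon_E+\|g-F_{M,N}[W^\ast]\|_{L^2(\Xi;H^t(\Omega))},
\end{equation}
with an upper integral on the left if $e$ is not measurable.

\subsection{Extension and embedding}\label{sec:sobolev}
Both of the following facts are standard; see \cite[Chapter~1]{grisvard} and \cite[Chapter~3]{mclean}.

The extension theorem says that, for $s\ge0$, the space $H^s(\Omega)$ consists of the restrictions of functions in $H^s(\R^d)$, and that its norm is equivalent to the quotient norm induced by $\|\langle\xi\rangle^s\mathcal Fv\|_{L^2(\R^d)}$. Dual norms can therefore be computed on the Fourier side. For $\mu\in H^s(\Omega)'$, extended complex-linearly and always acting in the variable $x$,
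\begin{equation}\label{eq:dual}
\|\mu\|_{H^s(\Omega)'}\simeq\|\mu\|_{-s}:=\Big(\int_{\R^d}\langle\xi\rangle^{-2s}|\hat\mu(\xi)|^2\,d\xi\Big)^{1/2},
\qquad \hat\mu(\xi):=\mu(e^{i\xi\cdot x}).
\end{equation}

From now on, let
\[
m:=\frac{d+1}2,
\]
and let $|f|_{m,Q}$ be the top-order $H^m$ seminorm on a cube $Q\subset\R^d$ (the Slobodeckij seminorm if $d$ is even). The expression $\|f\|_{L^2(Q)}+|f|_{m,Q}$ is an equivalent norm on $H^m(Q)$. Since $m-\frac d2=\frac12$, the embedding theorem says that $f\in H^m(Q)$ has a H\"older continuous representative. On the unit cube,
\begin{equation}\label{eq:embed}
|f(a)-f(a')|\le C_0\,|a-a'|_\infty^{1/2}\big(\|f\|_{L^2(Q)}+|f|_{m,Q}\big),\qquad a,a'\in Q,
\end{equation}
where $C_0\ge1$ depends only on $d$.

\section{Error analysis}\label{sec:analysis}

In this section, we first show that a functional vanishing on the neurons is small in a weaker norm. We then deduce the scalar rates and apply them to the last term of~\eqref{eq:split}.

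\subsection{Functionals that vanish on the neurons}\label{sec:annihilator}
We begin with a Poincar\'e-type inequality for functions with many zeros.

\begin{lemma}[Scattered zeros]\label{lem:zeros}
For each cube $K\subset\R^d$ there is $h_0>0$ with the following property. If $0<h\le h_0$ and a continuous function $f\in H^m(K)$ has a zero in every subcube of $K$ of side $h$, then
\[
\|f\|_{L^2(K)}\lesssim h^m\,|f|_{m,K}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon:=(2C_0)^{-2}$. If a function $f$ on the unit cube $Q$ has a zero in every subcube of side $\epsilon$, then \eqref{eq:embed} gives $\sup_Q|f|\le\frac12(\|f\|_{L^2(Q)}+|f|_{m,Q})$, and hence $\|f\|_{L^2(Q)}\le|f|_{m,Q}$. By scaling, the function in the lemma satisfies $\|f\|_{L^2(Q)}\le\ell^m|f|_{m,Q}$ on every cube $Q\subset K$ of side $\ell\ge h/\epsilon$. Take $h_0$ to be $\epsilon$ times the side of $K$. Then $K$ is tiled by cubes of a common side $\ell\in[h/\epsilon,2h/\epsilon]$, and it remains to square, sum, and use $\sum_Q|f|_{m,Q}^2\le|f|_{m,K}^2$.
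\end{proof}

Let $\{\theta_j\}_{j=1}^n\subset\Sph^d$ be any set with mesh norm $\delta$, and let
\[
\mathcal N:=\spn\{\sigma_k(\theta_j\cdot(x,1))\}_{j=1}^n\subset H^k(\Omega).
\]
The next lemma is the core of the proof. For $d=1$ and $k=0$, it amounts to the Poincar\'e inequality for an antiderivative of $\mu$ that vanishes at the breakpoints.

\begin{lemma}[Annihilating functionals]\label{lem:ann}
If $\mu\in H^k(\Omega)'$ vanishes on $\mathcal N$, then
\begin{equation}\label{eq:ann}
\|\mu\|_{-k-m}\lesssim\delta^m\,\|\mu\|_{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|\mu\|_{-k}=1$. Since $\|\mu\|_{-k-m}\le1$, we may assume that $\delta$ is below any threshold depending only on $d$, $k$, and $\Omega$. For $y\in\R^{d-1}$ and $b\in\R$, define
\[
w:=(y,1)\in\R^d,\qquad \Phi(y,b):=\mu\big(\sigma_k(w\cdot x+b)\big).
\]
By dominated convergence, the neuron depends continuously on $(y,b)$ in $H^k(\Omega)$, so $\Phi$ is continuous. Fix a real Schwartz function $\chi$ on $\R^{d-1}$ such that $\chi\ge1$ on $[-1,1]^{d-1}$ and $\mathcal F\chi$ is supported in the unit ball; a wide enough dilate of a band-limited Schwartz function with value $2$ at the origin will do. Set
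\[
f(y,b):=\chi(y)\,\Phi(y,b).
\]
If $d=1$, the variable $y$ is absent and $\chi=1$.

\emph{Step 1: zeros and support.}
The map $(y,b)\mapsto(w,b)/|(w,b)|$ is a diffeomorphism of $\R^d$ onto an open hemisphere of $\Sph^d$. Since $\sigma_k$ is positively homogeneous, $\Phi$ vanishes at the preimages of the $\theta_j$. The inverse map is Lipschitz near the image of any fixed cube, so for small $\delta$ every point of that cube is within $O(\delta)$ of a zero of $\Phi$. Thus, on any fixed cube, $\Phi$ and $f$ have the zeros required by Lemma~\ref{lem:zeros} with $h\simeq\delta$.

Let $\rho:=\sup_{x\in\Omega}|x|$. For $b<-\rho|w|$, we have $\Phi=0$. For $b>\rho|w|$, the function $\Phi$ equals $p(y,b):=\mu((w\cdot x+b)^k)$, a polynomial of degree at most $k$. On a fixed cube $K_0$ in the latter region, Lemma~\ref{lem:zeros} and the finite dimension of the space of such polynomials give
\[
\|p\|_{L^2(K_0)}\lesssim\delta^m|p|_{m,K_0}\lesssim\delta^m\|p\|_{L^2(K_0)},
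\]
so $p=0$ for small $\delta$. Hence, $\Phi$ is supported in $\{|b|\le\rho|w|\}$. There $|\Phi|\lesssim\|\sigma_k(w\cdot x+b)\|_{H^k(\Omega)}\lesssim|w|^k$. As $\chi$ decays rapidly, $f$ is integrable and $\|f\|_{L^2(\R^d)}\lesssim1$.

\emph{Step 2: the Fourier identity.}
For $\operatorname{Re}\lambda>0$, the integral
\[
\int_\R e^{-\lambda b}\,\sigma_k(w\cdot x+b)\,db=k!\,\lambda^{-k-1}e^{\lambda w\cdot x}
\]
converges absolutely in $H^k(\Omega)$. Apply $\mu$ and let $\lambda\to i\tau$ with real $\tau\ne0$, which is allowed because $\Phi(y,\cdot)$ has compact support. This gives
\[
\tilde f(y,\tau):=\int_\R e^{-i\tau b}f(y,b)\,db=k!\,(i\tau)^{-k-1}\chi(y)\,\hat\mu(\tau w).
\]
The substitution $\xi=\tau w$ has $\xi_d=\tau$ and $d\xi=|\tau|^{d-1}dy\,d\tau$. Since $2k+2+(d-1)=2(k+m)$, we obtain
\begin{equation}\label{eq:key}
|\tilde f(y,\tau)|^2\,dy\,d\tau=(k!)^2\,\chi(y)^2\,|\xi_d|^{-2(k+m)}\,|\hat\mu(\xi)|^2\,d\xi.
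\end{equation}

\emph{Step 3: the upper bound for $f$.}
Write $x=(x',x_d)$. The Fourier transform of $y\mapsto\chi(y)\hat\mu(\tau w)$ at $\eta\in\R^{d-1}$ is
\[
\mu\big(e^{i\tau x_d}\,(\mathcal F\chi)(\eta-\tau x')\big),
\]
again by absolute convergence in $H^k(\Omega)$. If $|\eta|>1+\rho|\tau|$, the argument of $\mu$ vanishes on $\Omega$. Hence, $\mathcal Ff$ is supported in $\{|\eta|\le1+\rho|\tau|\}$. By Plancherel's theorem and~\eqref{eq:key},
\begin{equation}\label{eq:upper}
\begin{aligned}
\|f\|_{H^m(\R^d)}^2&\lesssim\iint(1+|\tau|)^{2m}|\tilde f|^2\,dy\,d\tau\\
&\lesssim\|f\|_{L^2(\R^d)}^2+\int_{|\xi_d|\ge1}\chi(y)^2\,|\xi_d|^{-2k}\,|\hat\mu(\xi)|^2\,d\xi\lesssim1.
\end{aligned}
\end{equation}
In the last step, we used $\|\mu\|_{-k}=1$, the inequality $\langle\xi\rangle\le\sqrt2\,|w|\,|\xi_d|$ for $|\xi_d|\ge1$, and the boundedness of $|w|^k\chi(y)$.

\emph{Step 4: the lower bound for $f$.}
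Fix a cube $K$ containing $\{(y,b):|y|_\infty\le1,\ |b|\le\rho|w|\}$. The region $|y|_\infty\le1$, where $\chi\ge1$, corresponds to the cone $|\xi_d|=|\xi|_\infty$. We apply, in turn, \eqref{eq:key}, Plancherel's theorem in $b$, and Lemma~\ref{lem:zeros} with~\eqref{eq:upper}:
\[
\int_{|\xi_d|=|\xi|_\infty}\langle\xi\rangle^{-2(k+m)}|\hat\mu(\xi)|^2\,d\xi
\le\int_{|y|_\infty\le1}\int_\R|\tilde f|^2\,d\tau\,dy
\le2\pi\|f\|_{L^2(K)}^2\lesssim\delta^{2m}.
\]
The same argument applies with any other coordinate in the role of the last one. The resulting $d$ cones cover $\R^d$, and summing over them proves~\eqref{eq:ann}.
\end{proof}

Identity~\eqref{eq:key} is a form of the Fourier slice theorem. As in the Radon-domain analyses~\cite{ht,msx}, the critical index $r_{\max}(d,k)=k+m$ is the sum of $k+1$, from the activation, and $\frac{d-1}2$, from the Jacobian.

\subsection{Network error}\label{sec:network}
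The error of an orthogonal projection onto $\mathcal N$ defines an annihilating functional. This gives the rate of \cite[Theorem~2.2]{lmx} for all indices at once.

\begin{lemma}[Scalar approximation rate]\label{lem:scalar}
Let $0\le t\le k$ and $t\le r\le r_{\max}(d,k)$ be real numbers, and let $P$ be the orthogonal projection of $H^t(\Omega)$ onto $\mathcal N$. Then
\[
\|v-Pv\|_{H^t(\Omega)}\lesssim\delta^{\,r-t}\,\|v\|_{H^r(\Omega)}\qquad\text{for all }v\in H^r(\Omega).
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $r>t$ and $v\ne Pv$. The functional $\mu:=(\,\cdot\,,v-Pv)_{H^t(\Omega)}$ vanishes on $\mathcal N$ and is bounded on $H^s(\Omega)$ for every $s\ge t$. By~\eqref{eq:dual}, $\|\mu\|_{-t}\simeq\|v-Pv\|_{H^t(\Omega)}>0$. Thus, $\psi(s):=\log\|\mu\|_{-s}$ is finite on $[t,\infty)$, and it is convex by H\"older's inequality. The slope of a chord of a convex function does not decrease when its endpoints move to the right. Since $t\le k$ and $r\le k+m$, Lemma~\ref{lem:ann} gives
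\[
\frac{\psi(r)-\psi(t)}{r-t}\le\frac{\psi(k+m)-\psi(k)}{m}\le\log(C\delta)
\]
with $C=C(d,k,\Omega)$. In other words, $\|\mu\|_{-r}\le(C\delta)^{r-t}\|\mu\|_{-t}$. Using~\eqref{eq:dual} once more, we conclude that
\[
\|v-Pv\|_{H^t(\Omega)}^2=\mu(v)\lesssim\|\mu\|_{-r}\|v\|_{H^r(\Omega)}
\lesssim\delta^{\,r-t}\,\|v-Pv\|_{H^t(\Omega)}\|v\|_{H^r(\Omega)}.\qedhere
\]
\end{proof}

We can now prove \cite[Theorem~3.3]{lee}, in the notation of Section~\ref{sec:detonet}. The remaining step is the splitting into trunk and branch errors from~\cite{lee}, written in a basis adapted to the trunk space.

\begin{theorem}[DetONet rates of Lee and Lee]\label{thm:rate}
Let $0\le t\le k_\tr$, $t\le r\le r_{\max}(d,k_\tr)$, and $0<s\le r_{\max}(q,k_\br)$. Every target $g\in L^2(\Xi;H^r(\Omega))\cap H^s(\Xi;H^t(\Omega))$ satisfies
\begin{equation}\label{eq:rate}
\|e\|_{L^2(\Xi)}\le\varepsilon_E
+C\,N^{-(r-t)/d}\,\|g\|_{L^2(\Xi;H^r(\Omega))}
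+C\,M^{-s/q}\,\|g\|_{H^s(\Xi;H^t(\Omega))}
\end{equation}
for all $N,M\ge1$. The constant $C$ is determined by $d$, $q$, $k_\tr$, $k_\br$, $t$, $r$, $s$, the two domains, and the quasi-uniformity constants. In particular, at the endpoints $r=r_{\max}(d,k_\tr)$ and $s=r_{\max}(q,k_\br)$, the trunk and branch rates are
\[
N^{-\frac12-\frac{2(k_\tr-t)+1}{2d}}\qquad\text{and}\qquad M^{-\frac12-\frac{2k_\br+1}{2q}}.
\]
\end{theorem}

\begin{proof}
Choose an orthonormal basis $\{\phi_j\}_{j\ge1}$ of $H^t(\Omega)$ whose first $J:=\dim\mathcal S_N$ elements span $\mathcal S_N$, and write $g(z)=\sum_jg_j(z)\phi_j$. Let $P_\br$ be the orthogonal projection of $L^2(\Xi)$ onto $\mathcal B_M$. Then $F_{M,N}[W^\ast]=\sum_{j\le J}(P_\br g_j)\phi_j$, and Parseval's identity gives
\[
\|g-F_{M,N}[W^\ast]\|_{L^2(\Xi;H^t(\Omega))}^2
=\sum_{j>J}\|g_j\|_{L^2(\Xi)}^2+\sum_{j\le J}\|g_j-P_\br g_j\|_{L^2(\Xi)}^2 .
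\]
The first sum is the mean over $\Xi$ of the squared $H^t(\Omega)$ distance from $g(z)$ to $\mathcal S_N$. By Lemma~\ref{lem:scalar} with $\delta\le cN^{-1/d}$, it is at most $C^2N^{-2(r-t)/d}\|g\|_{L^2(\Xi;H^r(\Omega))}^2$. For the second sum, we apply Lemma~\ref{lem:scalar} on $\Xi$, with $(q,k_\br,0,s)$ in place of $(d,k,t,r)$ and $\delta\le cM^{-1/q}$. This bounds it by
\[
C^2M^{-2s/q}\sum_{j\ge1}\|g_j\|_{H^s(\Xi)}^2=C^2M^{-2s/q}\,\|g\|_{H^s(\Xi;H^t(\Omega))}^2 .
\]
Taking square roots and inserting the result in~\eqref{eq:split} proves~\eqref{eq:rate}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The DetONet approximation theorem follows from the single inequality~\eqref{eq:ann}, and that inequality follows from the Sobolev embedding on a cube and the Fourier identity~\eqref{eq:key}. One argument covers all dimensions, all activation degrees $k\ge0$, fractional indices, and the critical smoothness, with no logarithmic loss. It replaces the spherical analysis of~\cite{lmx} for the purpose of Theorem~\ref{thm:rate}. We have not reproved the bounds on the outer coefficients in~\cite{lmx} or the simultaneous approximation property in~\cite{kjl}, since the theorem neither asserts nor needs them.

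\end{document}
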